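\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\pt}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Slow Convergence in Spatial Group Formation Games:\\ The Bell Number Bound Is Nearly Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the group formation game of Wang et al., agents in Euclidean space move between groups, subject to the consent of the receiving group. A group's utility rises with its total resources $R$ and falls with its spatial spread, which we measure by the diameter $D$. Improving deviations never revisit a partition, so $n$ agents reach an equilibrium in fewer than $B_n$ steps, where $B_n$ is the Bell number. We prove two lower bounds that limit how far this guarantee can be improved:
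\begin{enumerate}
\item For every utility $R/h(D)$ with $h$ positive, continuous and strictly increasing, and for all large $n$, there is an instance on three points of a line in which \emph{some} sequence of improving single-agent deviations, starting from singletons, has at least $B_n e^{-5n/\ln n}$ steps.
\item For the utility $R/(1+D)$, there are instances in the plane with an initial partition from which \emph{every} sequence of improving single-agent deviations needs $2^{\Omega(n)}$ steps to reach an acceptance equilibrium, although an equilibrium can be computed in polynomial time.
\end{enumerate}
The first bound remains valid when subsets of a group may deviate together. The second is proved for single-agent deviations only.
\end{abstract}

\section{Introduction}
Clubs, gangs and alliances usually take shape gradually, as individuals leave one group and are admitted to another. An equilibrium is a convincing prediction for such a process only if the process can reach it in a reasonable amount of time.

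Wang, Moharrami, Jin, Kempe, Brantingham and Liu~\cite{wang} proposed a group formation game (GFG) in which every agent has a location and an amount of resources. All members of a group receive the same utility, which weighs the group's resources against its dispersion. An agent may leave her group at will, but may join another only if its members are not harmed. A partition from which nobody can profitably move in this way is an \emph{acceptance equilibrium} (AE). The convergence theorem of~\cite{wang} states that improving deviations lead to an equilibrium in whatever order they are carried out.

The proof shows that no partition occurs twice. The resulting time bound is the number of partitions of $n$ agents, the Bell number
\[
B_n=\Big((1+o(1))\frac{n}{e\ln n}\Big)^{n}.
\]
This argument makes no use of geometry, and one might expect it to be very wasteful. Utilities depend on just two numbers per group, and small simulations of a game of this kind converge quickly~\cite{abm}. This leads to our question: \emph{does the spatial structure of the game make its dynamics fast?}

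We distinguish two versions of the question.
\begin{enumerate}
\item Slowest schedule: how many deviations can occur if their order is arbitrary, as in~\cite{wang}?
\item Fastest schedule: how many deviations are needed if a planner with unlimited computing power chooses the order?
\end{enumerate}

For the slowest schedule, we show (in Section~\ref{sec:slow}) that the bound $B_n$ is tight up to a factor $e^{O(n/\ln n)}$. Thus, it cannot even be lowered to $B_n/c^n$ for a constant $c>1$. This holds for every utility of the form $R/h(D)$, where $R$ is the group's total resources, $D$ is its diameter, and $h$ is positive, continuous and strictly increasing. The agents occupy only three points of a line, and each of them starts out alone.

That long sequence is carefully scheduled, and its agents often pass up better deviations. We therefore turn (in Section~\ref{sec:fast}) to the fastest schedule. For the utility $R/(1+D)$, which is the one in the example of~\cite{wang}, we construct planar instances and initial partitions from which every improving sequence of single-agent deviations needs $2^{\Omega(n)}$ steps to reach an AE. The bound covers best responses, random schedules, and any other rule for selecting an individual deviation. Computational hardness is not its cause, since these games have equilibria that can be found in polynomial time.

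The GFGs we study are hedonic games in which all agents rank groups in the same way, as in Farrell and Scotchmer~\cite{farrell}, and AEs are their individually stable partitions~\cite{bj}. The corresponding dynamics have been studied for several classes of hedonic games by Brandt, Bullinger and Wilczynski~\cite{brandt}. Closest to our first result are the exponentially long sequences of Fanelli et al.~\cite{fanelli} for coalitions on graphs, and of Zech and Bullinger~\cite{zech} for contractual deviations in additively separable games. Like~\cite{fanelli}, we reset an agent by letting her join another agent who then abandons her. We know of no earlier lower bound for such dynamics that approaches the number of partitions.

Closest to our second result is the work of Hoefer and Wagner~\cite{hw}, in which group members also share a common utility. They obtain instances where all paths to stability are exponentially long, using rules that specify which coalitions are available in each state. A GFG has no such rules, so every restriction has to come from locations and resources. Bounds on all paths are also familiar from local search, where they typically come with PLS-hardness~\cite{sy}. Our planar construction borrows two standard ideas from concurrent systems: handshaking, and acquiring shared resources in a prescribed order to avoid deadlock.

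\section{The Group Formation Game (GFG)}
\subsection{The model}
We use the hedonic case of the model in~\cite{wang}. There are $n$ agents, and agent $i$ has a location $x_i\in\mathbb{R}^d$ and resources $r_i>0$. For a nonempty set $G$ of agents, write
\[
R_G=\sum_{i\in G}r_i,\qquad D_G=\max_{i,j\in G}\|x_i-x_j\|_2 .
\]
We call $D_G$ the \emph{coverage} of $G$, and the convex hull of its members' locations its \emph{territory}. Each member of a group $G$ has utility
\begin{equation}\label{eq:utility}
U_G=R_G/h(D_G),
\end{equation}
where $h:[0,\infty)\to(0,\infty)$ is continuous and strictly increasing. By convention, $U_\emptyset=-\infty$.

\subsection{Moves and equilibria}
A \emph{state} is a partition of the agents into groups.

\begin{defi}
A \emph{move} takes an agent $i$ from her group $G$ to another group $G'$, possibly empty, such that
\[
U_{G'\cup\{i\}}>U_G\quad\text{and}\quad U_{G'\cup\{i\}}\ge U_{G'}.
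\]
An \emph{improving sequence} is a sequence of moves. A state in which no move is possible is an \emph{AE}.
\end{defi}

Replacing $\{i\}$ by an arbitrary nonempty subset of $G$ gives the subset deviations of~\cite{wang}. A state without such deviations is a \emph{strong acceptance equilibrium} (SAE).

\subsection{The upper bound}
Each move or subset deviation lexicographically increases the vector of the agents' utilities, sorted in non-increasing order~\cite[Lemma~1]{wang}. Hence, any sequence of them has at most $B_n-1$ steps.

\section{The Slowest Schedule}\label{sec:slow}
We build a counter whose digits are sets of agents. Each of $L$ leaders runs through all available sets of followers in order of increasing resources. Whenever a leader advances, she leaves the next weaker leader behind in a poor group, and that leader starts over. To come close to $B_n$, we use only one special agent per digit. All other auxiliary agents are shared among the digits.

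\subsection{The construction}
Normalize $h(0)=1$. Let $N,L,g,b$ be positive integers with $2^b\ge 2g(N+1)^{2g}+2$. The instance is built as follows.
\begin{enumerate}
\item Place $N$ \emph{followers} at $0$. A \emph{team} is a nonempty set of at most $g$ followers. Give the followers even integer resources of at most $2(N+1)^{2g}$, so that distinct teams have distinct totals.\footnote{Give each follower in turn the least positive integer that is not of the form $R_A-R_B$ for sets $A,B$ of at most $g$ earlier followers. There are at most $(N+1)^{2g}$ such differences, one of which is $0$. If two teams had equal totals, the last follower in their symmetric difference would violate this rule. Finally, double all resources.}
\item Place $b$ \emph{counterweights} at $0$, with resources $1,2,4,\dots,2^{b-1}$. For a team $T$, let $T^+$ be the set of counterweights with total $R_T+1$.
\item Let $Z$ be one more than the total resources assigned so far. Choose $\delta>0$ with $h(2\delta)\le 1+1/(8Z)$. Write $h_1=h(\delta)$, $h_2=h(2\delta)$, and
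\[
\kappa=\frac{h_2}{h_1}-1\le\frac1{8Z},\qquad \omega=\frac{h_1-1}{2}\le\frac1{16Z}.
\]
\item Place two \emph{seeds} at $0$, each with resources $\omega$. At each of $-\delta$ and $\delta$, place one \emph{spoiler} with resources $\omega^2$ and one \emph{collector} with resources $Z$.
\item For $j=0,\dots,L$, place a \emph{leader} $\ell_j$ at $(-1)^j\delta$ with resources $\rho_j$, where
\begin{equation}\label{eq:rho}
\rho_0=\frac{Z}{\min(\kappa,\omega)},\qquad \rho_{j-1}=\kappa(\rho_j+Z).
\end{equation}
In particular, $\rho_0\ge16Z$ and $\rho_j\ge2\rho_{j-1}$.
\item Place two \emph{starters} at $(-1)^{L+1}\delta$, with resources $2\rho_L$ and $4\rho_L$.
\end{enumerate}

Followers, counterweights, seeds and spoilers are called \emph{light}. Their resources add up to less than $Z$. A \emph{light group} consists of light agents only. The \emph{dump} is a group consisting of both collectors and any number of light agents. A \emph{led group} consists of one leader and any number of light agents. A light agent is \emph{free} if she is in a light group or in the dump.

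\begin{lemma}\label{lem:moves}
The following moves are possible.
\begin{enumerate}
\item[(a)] A member of a light group can join the dump.
\item[(b)] A free agent can join any led group whose territory contains her location.
\item[(c)] The leader of a led group can join a light group, or become a singleton, if this reduces the coverage of the group she is in.
\item[(d)] (Handover.) Let $j\ge1$, and let $X,X'$ be nonempty sets of light agents located at $0$, with $R_{X'}\ge R_X+1/2$. Suppose that $\{\ell_j\}\cup X$, $X'$ and $\{\ell_{j-1}\}$ are groups, and that the spoiler $\sigma$ at the location of $\ell_j$ is free. Then three moves produce the groups $\{\ell_j\}\cup X'$ and $\{\ell_{j-1},\sigma\}\cup X$. The latter has coverage $2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $h_2\le9/8$, light groups have utility below $Z$, the dump has utility between $Z$ and $3Z$, and led groups have utility above $3Z$. A group always gains from a newcomer inside its territory. This proves (a) and (b), and it shows that the leader is accepted in (c).

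The possible coverages are $0$, $\delta$ and $2\delta$. Reducing the coverage therefore divides $h$ by at least $1+\min(\kappa,\omega)\ge1+Z/\rho_j$. Changing the light companions of $\ell_j$ divides her group's resources by less than $1+Z/\rho_j$. This proves (c).

For (d), first let $\ell_{j-1}$ join $\{\ell_j\}\cup X$. The coverage grows from $\delta$ to $2\delta$, and by~\eqref{eq:rho} the new utility is
\[
\frac{\rho_j+\rho_{j-1}+R_X}{(1+\kappa)h_1}
=\frac1{h_1}\Big(\rho_j+R_X+\frac{\kappa(Z-R_X)}{1+\kappa}\Big).
\]
This exceeds the group's old utility $(\rho_j+R_X)/h_1$, which in turn exceeds $\rho_{j-1}$, so this is a move. Next, $\sigma$ joins, which does not change the coverage. As $\kappa Z\le1/8$, the utility is now at most
\[
\frac{\rho_j+R_X+1/8+\omega^2}{h_1}<\frac{\rho_j+R_{X'}}{h_1}.
\]
Hence $\ell_j$ can move to $X'$.
\end{proof}

\subsection{Running the counter}
\begin{defi}
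For $0\le j\le L$, a state is \emph{$j$-clean} if:
\begin{itemize}
\item the dump exists, and the two starters form a group;
\item for each $i>j$, the group of $\ell_i$ is $\{\ell_i\}\cup S_i$ for a team $S_i$;
\item $\ell_j$ is in a led group of positive coverage;
\item $\ell_0,\dots,\ell_{j-1}$ and at least one seed are singletons.
\end{itemize}
It is \emph{$j$-ready} if, in addition, the group of $\ell_j$ has coverage $2\delta$.
\end{defi}

A state \emph{displays} a tuple $(S_1,\dots,S_L)$ of teams if $\{\ell_i\}\cup S_i$ is a group for every $i\ge1$.

\begin{lemma}\label{lem:run}
From any $j$-ready state, with teams $S_{j+1},\dots,S_L$, there is an improving sequence that leaves the groups of $\ell_{j+1},\dots,\ell_L$ unchanged and ends in a $j$-clean state. Along the way, it displays every tuple of pairwise disjoint teams that ends in $S_{j+1},\dots,S_L$.
\end{lemma}

\begin{proof}
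We use induction on $j$. The empty sequence suffices if $j=0$, or if $S_{j+1},\dots,S_L$ contain all followers. Otherwise, let $T_1,\dots,T_q$ be the teams disjoint from $S_{j+1},\dots,S_L$, in order of increasing resources. Let $y$ be a singleton seed, $y'$ the other seed, $a$ the counterweight with resources $1$, and $\sigma$ a spoiler.

\emph{Restart.} The territory of $\ell_j$'s group is $[-\delta,\delta]$. Each of $a,y',\sigma$ is in this group or is free, and those who are free join it by Lemma~\ref{lem:moves}(b). Then $\ell_j$ moves to $\{y\}$ by (c). By (a), all members of the abandoned group except $a,y',\sigma$ join the dump. The group $\{a,y',\sigma\}$ has utility $(1+\omega+\omega^2)/(1+2\omega)<1$, so $a$ can become a singleton. The group $\{y',\sigma\}$ has utility $\omega(1+\omega)/(1+2\omega)<\omega$, so $y'$ can do the same. We carry out both moves.

\emph{Enumeration.} Let $X_0,\dots,X_{2q}$ be the sequence
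\[
\{y\},\ \{a\},\ T_1,\ T_1^+,\ T_2,\ \dots,\ T_{q-1}^+,\ T_q .
\]
Consecutive sets are disjoint. Each set has at least $1/2$ more resources than its predecessor, because the totals of teams are distinct positive even integers. We take $\ell_j$ through this sequence by handovers. The handover from $X_0$ to $X_1$ is possible right after the restart.

Suppose that the handover to $X_t$ has just taken place. Then $\ell_{j-1}$ is in a led group of coverage $2\delta$, while all weaker leaders and some seed are singletons. If $t$ is even, then $X_t$ is a team, so the state is $(j-1)$-ready. In that case we run the sequence given by the induction hypothesis. If $t$ is odd, we do nothing. In both cases, $\ell_{j-1}$ is now in a led group whose territory contains $0$, and the weaker leaders and some seed are singletons.

If $t<2q$, every member of $X_{t+1}$ is free or already with $\ell_{j-1}$. The free ones join her by (b). She then becomes a singleton by (c), and her former companions outside $X_{t+1}$ join the dump by (a). Now $X_{t+1}$ is a light group, both spoilers are free, and the singleton seed has not been touched. We can therefore perform the handover to $X_{t+1}$.

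If $t=2q$, then $\ell_{j-1}$ becomes a singleton by (c), and the state is $j$-clean. The induction hypothesis has been applied with each of $T_1,\dots,T_q$ as $S_j$, so all the required tuples have been displayed.
\end{proof}

\begin{theo}\label{theo:bell}
For every utility of the form~\eqref{eq:utility} and all sufficiently large $n$, there is a GFG with $n$ agents, located at three points of a line, that has an improving sequence of at least
\[
B_n\,e^{-5n/\ln n}
\]
moves starting from the partition into singletons. For $h(D)=1+D$, the locations and resources can be taken to be rational numbers with polynomially many bits.
\end{theo}

\begin{proof}
Let $L$ maximize $k^n/k!$ over $k\in\{1,\dots,n\}$. There are at most $k^n/k!$ partitions into $k$ groups, so $B_n\le nL^n/L!$. The ratio of consecutive terms is $(1+1/k)^n/(k+1)$. For large $n$, it is above $1$ when $k\le n/(2\ln n)$ and below $1$ when $k\ge2n/\ln n$. Hence
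\[
n/(2\ln n)\le L\le 2n/\ln n+1 .
\]
Let $g=\lceil\sqrt n\rceil$, and let $b=O(\sqrt n\ln n)$ be the least integer with $2^b\ge2g(n+1)^{2g}+2$. With $N=n-L-b-9$, the construction has exactly $n$ agents.

Starting from singletons, we make four moves. One collector joins the other, as $2Z/h_2>Z$. The leader $\ell_L$ joins the weaker starter, as $3\rho_L/h_2>2\rho_L$. The spoiler at the starters' location joins these two. Finally, the weaker starter joins the stronger one and obtains utility $6\rho_L$. The state is now $L$-ready. By Lemma~\ref{lem:run}, we can go on to display every $L$-tuple of pairwise disjoint teams, and distinct tuples require distinct states.

To count tuples, assign the first $L$ followers bijectively to the $L$ teams, and assign the others uniformly and independently at random. The probability that some team receives $g$ or more of the others is at most $L(en/(gL))^g=o(1)$. So there are at least $\frac12L!\,L^{N-L}$ tuples, and
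\[
\frac{L!\,L^{N-L}}{2B_n}\ge\Big(\frac{L!}{L^L}\Big)^2\frac{L^{-b-9}}{2n}\ge\frac{e^{-2L}}{2n^{b+10}}\ge e^{-5n/\ln n}
\]
for large $n$.

For $h(D)=1+D$, take $\delta=1/(16Z)$. Then $\kappa=1/(16Z+1)$ and $\omega=1/(32Z)$, so all numbers have $O(L\ln Z)=O(n^{3/2})$ bits.
\end{proof}

Every move is also a subset deviation. The worst-case number of steps of the asynchronous update algorithm~\cite[Algorithm~1]{wang} is therefore $B_ne^{-O(n/\ln n)}$, with or without subset deviations.

\section{The Fastest Schedule}\label{sec:fast}
From now on, $U_G=R_G/(1+D_G)$. We describe a system of interlocking rings that works like a train of gears: the top ring can advance one step only if the bottom ring advances $2^m$ steps. We first specify the system, then realize it in the plane, and finally show that it can neither skip steps nor stop early.

\subsection{Rings, keys and boosters}
Fix $m\ge1$ and let $J=3m$. For $j=1,\dots,J$, let $k_j=2$ if $j\equiv2\pmod3$, and $k_j=1$ otherwise.
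\begin{enumerate}
\item \emph{Ring} $j$ consists of the \emph{sites} $(j,t)$ with $0\le t<3k_j$, arranged cyclically. The \emph{index} of $(j,t)$ is $t$, and its \emph{phase} is $\lfloor t/k_j\rfloor\in\{0,1,2\}$. Each site will be a permanent group.
\item A \emph{key} is an agent shared by two sites, its \emph{owners}. Two sites of the same ring share one \emph{ring key} if they are cyclically adjacent, and two ring keys otherwise. A site of ring $j$ shares one \emph{cross key} with $(j+1,t)$ if its phase equals $t \bmod 3$. There are no other keys.
\item For each $j<J$ there is a \emph{booster} $e_j$. Its owners are $(j,0)$ and the sites $(j+1,t)$ with $t\equiv2\pmod3$. Keys and boosters are called \emph{tokens}.
\item Site $(j,t)$ lists its keys in the following order:
\begin{itemize}
\item the ring keys shared with $(j,t+1),\dots,(j,t-2)$, in this cyclic order;
\item the cross keys shared with ring $j-1$, by increasing index of the other owner;
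\item the cross keys shared with ring $j+1$;
\item last, the ring key shared with $(j,t-1)$.
\end{itemize}
\end{enumerate}
A site owns at least three and at most ten keys, and at most one booster.

Each site $s$ will also have its own set $A_s$ of further agents, called \emph{anchors}. A state is \emph{regular} if each group is either a singleton key, or a set $A_s$ together with some tokens owned by $s$. We say that $s$ \emph{holds} these tokens. A site is \emph{full} if it holds all its keys. It is \emph{partial} if the keys it holds form a proper prefix of its list, possibly empty. Otherwise it is \emph{broken}.

Let $M=10^{J+3}$. To the prefix of length $p$ in the list of $s=(j,t)$, we assign the number
\[
v_s(p)=\begin{cases}
M+t\cdot10^j&\text{for the whole list},\\
1+20p\cdot10^j&\text{for a proper prefix, } t=0,\\
1+p\cdot10^{j-1}&\text{for a proper prefix, } t\ne0.
\end{cases}
\]

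\subsection{Realization in the plane}
\begin{lemma}\label{lem:embed}
There are a planar GFG on the tokens and $O(m)$ anchors, with rational data of $O(m)$ bits each, and a number $\epsilon>0$, such that the following holds in every regular state. Call $(U_G-1)/\epsilon$ the \emph{value} of a group $G$.
\begin{enumerate}
\item[(a)] A singleton key has value $0$, and a broken site has negative value. A partial or full site $s$ with $p$ keys has value $v_s(p)$, plus an amount in $[7\cdot10^i,\,8\cdot10^i]$ if it holds a booster $e_i$.
\item[(b)] In every move, either a token joins one of its owners, or a key becomes a singleton. In particular, the state stays regular.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a layout at unit scale.} We choose a point for each token, and at most $46$ pairs of \emph{anchor points} for each site. Each such pair is a \emph{bar}. The \emph{own points} of a site are its anchor points and the points of the tokens it owns. We claim that the following can be achieved with a constant $\gamma\in(0,1)$ independent of $m$.
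\begin{enumerate}
\item[(i)] Any two of the points are at least $\gamma$ apart.
\item[(ii)] Every point other than the own points of $s$ is at distance at least $1+\gamma$ from some anchor point of $s$.
\item[(iii)] Own points of $s$ are at most $1-\gamma$ apart, with two kinds of exceptions. One or more bars of $s$ have length exactly $1$. Also, each key of $s$ has distance within $\gamma/10$ of $1$ from one anchor point of $s$, its \emph{sensor}. Different keys of $s$ have their sensors in different bars.
\end{enumerate}

Let \emph{block} $i$ consist of the twelve sites of rings $3i-2$, $3i-1$ and $3i$. It has $44$ \emph{internal} tokens, all of whose owners lie in the block: $30$ ring keys, $12$ cross keys and $2$ boosters. Blocks $i$ and $i+1$ share four tokens. These are a key owned by $(3i,t)$ and $(3i+1,t)$ for each $t\in\{0,1,2\}$, and a booster owned by $(3i,0)$ and $(3i+1,2)$.

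Let $C_1,\dots,C_m$ be circles of diameter $1$ whose centers form the staircase $(0,0),(1,0),(1,1),(2,1),\dots$. Consecutive circles touch, and the others are disjoint. Let $\eta>0$ be a small rational number. Given a point $P$ and orthonormal vectors $u,u^\perp$, write
\[
\pt{z}{y}=P+\tfrac12z\eta^2u+y\eta u^\perp,\qquad \pt{z}{y}^\pm=\pt{z}{y}\pm u .
\]
The squared distance from $\pt{z'}{y'}$ to $\pt{z}{y}^\pm$ is $1+E\eta^2+O(\eta^4)$, where
\[
E=(y-y')^2\pm(z-z').
\]
We call $E$ the \emph{excess} of the pair.

\emph{Internal tokens.} Give each internal token of block $i$ a different diameter of $C_i$, neither horizontal nor vertical. Use the same $44$ rational unit directions in all blocks. Let $P$ and $P-u$ be the ends of the token's diameter. Number the sites of the block $y=1,\dots,12$, starting with the token's $c\in\{2,3\}$ owners. Site $y$ receives the bar $\{\pt0y,\pt0y^-\}$, which has length exactly $1$. Opposite ends of two different bars have positive excess.

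If the token is a key, place it at $\pt{-1/4}{3/2}$. Its excess with $\pt0y^-$ is zero for its owners and positive for the other sites. If it is a booster, place it at $\pt{-c^2/4}{(c+1)/2}$. Its excess with $\pt0y^-$ is negative for its owners and positive for the other sites.

\emph{Shared tokens.} Let $P$ be the point where $C_i$ touches $C_{i+1}$, and let $u$ point from the center of $C_i$ to that of $C_{i+1}$. Number the sites of each of the two blocks $y=1,\dots,12$, so that in rings $3i$ and $3i+1$ the indices $0,2,1$ get the numbers $1,2,3$, respectively. Let $z_1=3/4$, and $z_y=0$ for $y>1$. Site $y$ receives the bar
\begin{align*}
&\{\pt{z_y}{y}^-,\ \pt{z_y-1/8}{y}\}&&\text{in block }i,\\
&\{\pt{z_y}{y}^+,\ \pt{z_y+1/8}{y}\}&&\text{in block }i+1.
\end{align*}
Call the first point of each bar its far end, and the second its near end. For $y\le3$, place the key of the two sites numbered $y$ at $\pt{z_y}{y}$. Place the booster at $\pt{3/8}{3/2}$.

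Consider the far end of a bar numbered $y$. It has excess $-1/8$ with its own near end, excess $0$ with the key numbered $y$ (if any), and excess $1/8$ with the other near end numbered $y$. It has excess at least $1-7/8$ with every key or near end of a different number. The booster has excess $-1/8$ with $\pt{z_1}{1}^-$ and $\pt{z_2}{2}^+$, which belong to its owners. It has positive excess with all other far ends.

\emph{Verification.} Let $s$ be a site of block $i$, and let $\eta\to0$. The own points of $s$ tend to ends of diameters of $C_i$. These diameters are distinct, because the two through the touching points are perpendicular. Thus, the distance between two own points has a limit below $1$ unless they tend to opposite ends of one diameter. Such pairs were treated above, which gives (iii).

The same computations give (ii) for all points whose limit lies on $C_i$. For the remaining points, let $P$ and $u$ refer to the touching point of $C_i$ and $C_{i+1}$. All later circles lie in the half-plane $\{x:(x-P)\cdot u\ge0\}$. A point $x$ on them therefore has squared distance at least $1+\|x-P\|^2$ from $P-u$, which is the limit of an anchor point of $s$. Earlier circles are handled symmetrically. Distinct limit points are separated by an absolute constant, and the points we placed near a common limit are at least $\eta^2/16$ apart. All nonzero excesses above have absolute value at least $1/8$. Hence (i)--(iii) hold with $\gamma=\eta^2/100$ for a sufficiently small constant $\eta$.

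\emph{Step 2: resources and tuning.} Scale the layout by a constant integer $\Lambda\ge100/\gamma$. Give each site $2(\Lambda+1)$ anchors with resources $(1+\epsilon)/2$ each. Place them on the site's anchor points, at least one on each. Their total resources are $W=(1+\epsilon)(\Lambda+1)$. Give each key resources $1$, and give $e_j$ resources $8\cdot10^j\epsilon(\Lambda+1)$. Define
\begin{equation}\label{eq:tune}
d_s(p)=\frac{W+p}{1+\epsilon v_s(p)}-1,
\end{equation}
so that $d_s(0)=\Lambda$. Take $\epsilon$ to be $10^{-J}$ times a small rational constant, so that $W\le\Lambda+5/4$, every booster has resources at most $1/4$, and $|d_s(p)-\Lambda-p|\le1/4$ for all $s$ and $p$.

For each site $s$ and its $p$th key, translate the bar containing the sensor so that the sensor is at distance exactly $d_s(p)$ from the key. A translation by at most $\gamma\Lambda/10+11<\gamma\Lambda/4$ suffices. Rational unit vectors are dense among all unit vectors, so within the bound $\gamma\Lambda/4$ we can also keep all coordinates rational, with $O(m)$ bits.

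Each bar is translated at most once and keeps its length, and any other distance changes by at most $\gamma\Lambda/2$. Consequently, distinct points are now at least $50$ apart, and the distances in (ii) are at least $\Lambda+50$. By (iii), the group of a site $s$ has coverage exactly $d_s(p)$, where $p$ is the largest list position of a key it holds, or $p=0$ if it holds none.

\emph{Step 3: utilities.} A partial or full site with $p$ keys and no booster has utility $1+\epsilon v_s(p)$ by~\eqref{eq:tune}. The booster $e_i$ adds $8\cdot10^i(\Lambda+1)/(1+d_s(p))$ to the value. This lies in the stated interval, since $\Lambda\le d_s(p)\le\Lambda+11$ and $\Lambda\ge100$. A broken site whose furthest key is in position $p$ holds at most $p-1$ keys. Its utility is therefore at most $(\Lambda+p+1/2)/(\Lambda+p+3/4)<1$. A singleton key has utility $1$. This proves (a).

The group of a site always has utility at least $(\Lambda+1)/(\Lambda+12)>7/8$, so no anchor or booster gains by becoming a singleton. An outside agent that the site does not own would add at most $1$ to its resources and at least $39$ to its coverage, and is refused. A singleton key refuses everyone, since its utility would fall to at most $2/51$. This proves (b).
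\end{proof}

\subsection{Every improving sequence is long}
Call a regular state \emph{legal} if each ring has exactly one full site. We track that site by an integer \emph{position} $\pi_j$, so that the full site of ring $j$ has index $\pi_j\bmod3k_j$. For $j<J$, define
\[
\Delta_j=\lfloor\pi_j/k_j\rfloor-\pi_{j+1}.
\]
The sites at positions $\pi_j$ and $\pi_{j+1}$ share a cross key exactly when $3$ divides $\Delta_j$. Two full sites cannot share a key, so this never happens in a legal state.

The initial positions are
\[
\pi^0_J=1,\qquad \pi^0_j=k_j(\pi^0_{j+1}+1)\quad\text{for }j<J.
\]
They give $\Delta_j=1$ for all $j$, so the corresponding sites share no keys. In the \emph{initial state}, these sites hold all their keys, all other keys are singletons, and $(j,0)$ holds $e_j$ for each $j<J$. This state is legal.

\begin{lemma}\label{lem:safe}
Every state reachable from the initial state is legal, and the positions can be updated so that each move changes them by at most one. They always satisfy $\pi_J\in\{1,2\}$, and $\Delta_j\in\{1,2\}$ for all $j<J$.
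\end{lemma}

\begin{proof}
By Lemma~\ref{lem:embed}(a), full sites have value at least $M$, and all other groups have smaller value. So a key can leave a full site only by making another site full.

Suppose that a move from a legal state makes a site $s$ full. Let $s'$ be the previously full site of the same ring $j$. Before the move, $s$ lacked every key it shares with $s'$. There is thus only one such key, and it is the agent that moves. Hence $s$ is adjacent to $s'$, and $s'$ ceases to be full. The state stays legal, and we change $\pi_j$ by $\pm1$ accordingly.

Each $\Delta_j$ starts at $1$, changes by at most one per move, and avoids the multiples of $3$. It therefore stays in $\{1,2\}$. Finally, there is no booster $e_J$, so in ring $J$ a full site of larger index always has a larger value. The only possible change of $\pi_J$ is from $1$ to $2$.
\end{proof}

It remains to show that the rings cannot jam. This is where the order of the lists matters.

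\begin{lemma}\label{lem:live}
No reachable state with $\pi_J=1$ is an AE.
\end{lemma}

\begin{proof}
Suppose that such a state is an AE. No site is broken, because a key in a broken site would prefer to be alone. So every site holds a prefix of its list.

In each ring, call the cyclic successor of the full site the \emph{next} site, and call the sites that are neither full nor next \emph{idle}. An idle site lacks the keys it shares with the full site of its ring. In its list, these precede all cross keys and all keys shared with the next site of its ring. Hence it holds none of those either.

Let $j$ be the largest number with $j=1$ or $\Delta_{j-1}=2$. Then $j=J$ or $\Delta_j=1$. Let $s'=(j,t)$ be the full site of ring $j$, and let $s$ be the next site. We claim that no key of $s$, except the last, is held by its other owner.
\begin{itemize}
\item For a ring key, the other owner is idle.
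\item For a cross key shared with ring $j-1$, the other owner has phase $\pi_j+1$ modulo $3$. Since $\Delta_{j-1}=2$, the full and next sites of that ring have phases in $\{\pi_j+2,\pi_j+3\}$ modulo $3$. So the other owner is idle.
\item For a cross key shared with ring $j+1$, we use $\Delta_j=1$. Modulo $3$, the phase of $s'$ is $\pi_{j+1}+1$, and that of $s$ is $\pi_{j+1}+1$ or $\pi_{j+1}+2$. So the other owner is not full. If it is idle, we are done. If it is the next site of its ring, then $s$ and $s'$ have the same phase. It then also shares a key with $s'$. It lacks that key, which comes earlier in its list than the key shared with $s$.
\end{itemize}

It follows that $s$ holds all its keys but the last. Otherwise, its first missing key would be a singleton and could join $s$. Indeed, the key would obtain a positive value, and the increase in $v_s$ is at least as large as any decrease in the contribution of a booster.

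The last key of $s$ is held by $s'$. It can move whenever the value of $s$ with this key exceeds the current value of $s'$. We distinguish three cases.

\emph{Case 1: $t<3k_j-1$, and $s'$ does not hold $e_j$.} This includes the case $j=J$. The value of $s'$ is at most
\[
M+t\cdot10^j+8\cdot10^{j-1}<M+(t+1)10^j,
\]
so the last key can move.

\emph{Case 2: $s'$ holds $e_j$.} Then $t=0$, and $\Delta_j=1$ gives $\pi_{j+1}\equiv2\pmod3$. So the full site of ring $j+1$ owns $e_j$. Its value is at least $M+2\cdot10^{j+1}$, while that of $s'$ is at most $M+8\cdot10^j$. Hence $e_j$ can move there.

\emph{Case 3: $t=3k_j-1$.} Then $j<J$ and $s=(j,0)$, and $\Delta_j=1$ gives $\pi_{j+1}\equiv1\pmod3$. If $s$ holds $e_j$, the last key can move, because
\[
M+7\cdot10^j>M+5\cdot10^j+8\cdot10^{j-1}.
\]
Otherwise, $e_j$ is held by a partial site of ring $j+1$ with index $2$ or $5$, whose value is at most $1+17\cdot10^j$. By joining $s$, it would obtain a value of at least $1+27\cdot10^j$, so $e_j$ can move.

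In every case a move exists, which is a contradiction.
\end{proof}

\begin{theo}\label{theo:all}
For the utility $R_G/(1+D_G)$ and every $m\ge1$, there is a GFG in the plane with $O(m)$ agents and rational data of $O(m)$ bits each, together with an initial state, such that every improving sequence of single-agent moves from that state to an AE has at least $2^m$ moves.
\end{theo}

\begin{proof}
By Lemmas~\ref{lem:safe} and~\ref{lem:live}, the final state has $\pi_J-\pi_J^0=1$. Since $\Delta_j\ge1$, it also satisfies $\pi_j\ge k_j(\pi_{j+1}+1)$, that is,
\[
\pi_j-\pi_j^0\ge k_j(\pi_{j+1}-\pi_{j+1}^0)
\]
for all $j<J$. Thus $\pi_1-\pi_1^0\ge k_1\cdots k_{J-1}=2^m$. Each move changes $\pi_1$ by at most one.
\end{proof}

The constant hidden in $O(m)$ is large, and we have not tried to reduce it. We close by noting that equilibria of these games are easy to compute. This follows by combining two known results.\footnote{Proposition~1 of~\cite{wang} states an $O(n^3)$ bound. Its proof searches only the balls spanned by pairs of agents, and these miss groups such as the vertices of an equilateral triangle. We therefore use the argument of~\cite{ccj}.}

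\begin{prop}
For planar GFGs with rational data and utility $R_G/(1+D_G)$, an SAE, and hence an AE, can be computed in polynomial time.
\end{prop}

\begin{proof}
By~\cite[Theorem~2]{wang}, an SAE is obtained by repeatedly removing a group of maximum utility from the remaining agents, with ties broken in favor of larger groups. Such a group can be found by the method of Clark, Colbourn and Johnson~\cite{ccj}. Try every pair of agents as the farthest pair of the group, and let $D$ be their distance. Groups of coverage $0$ are checked directly. The agents within distance $D$ of both lie in a lens, which the line through the pair cuts into two halves of diameter $D$. The pairs of these agents at distance more than $D$ therefore form a bipartite graph. The best group is an independent set of maximum resources in this graph, and of maximum size subject to that. It can be found by a minimum cut computation.
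\end{proof}

\section{Conclusion and Future Work}
We examined how much the convergence guarantee for the group formation game can be strengthened. For arbitrary schedules, the number of partitions is the correct bound up to a factor $e^{O(n/\ln n)}$, already on three points of a line. For single-agent moves in the plane, even the best schedule can require exponentially many steps.

Several questions remain. The anchors in Section~\ref{sec:fast} are stable only against individual moves, so we do not know whether subset deviations always allow a short path to an SAE. We also do not know whether short paths always exist on the line, or whether Theorem~\ref{theo:all} extends to coverage measured by area or perimeter. Finally, it would be interesting to know whether the fastest schedule in a fixed dimension can require $n^{\Omega(n)}$ moves, or whether $2^{O(n)}$ always suffice.

\end{document}
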